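# Global Convergence of Non–Elitist Strategies on Multimodal Functions

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper shows that an evolution strategy with comma selection, a fixed number of offspring and Gaussian or spherical mutations acts as simulated annealing if its step length is a temperature $T_t$ divided by the truncated norm of the gradient. The temperature is slowly varying and decreases to zero. The objective function is coercive, has finitely many critical points, and has a Lipschitz gradient that stays away from zero at infinity. The current objective value converges in mean to the global optimum if $\liminf T_t\ln t>\theta d^*$, and it does not if $\limsup T_t\ln t<\theta d^*$. Here $d^*$ is Hajek's critical depth and $\theta$ is an explicit constant of the strategy. Among truncated rules $T_t/b(\|\nabla f\|)$ with continuous $b$, only linear $b$ succeeds on all these functions. For strategies with vanishing steps that inspect only their own individuals, neither almost sure convergence nor convergence from rankings alone is possible on the whole class.**

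KeyWords— **global convergence, comma selection, simulated annealing, martingale theory**

## I. Introduction

An evolution strategy (ES) with comma selection discards its parent in every generation, even if all offspring are worse. The usual justification is that forgetting helps the strategy to leave local optima. But it can leave the global optimum in the same way, so the classical convergence proofs for elitist methods [2] do not apply.

Rudolph [1] asked whether convergence to the optimum can be proved for a non–elitist strategy that keeps no record of its best solution. He gave supermartingale conditions and verified them for a $(1,\lambda)$–ES on $f(x)=\|x\|^2$, with a step length proportional to the norm of the gradient.

Later work treats stochastic approximation versions of this strategy [3], and step length adaptation on the sphere [4] and on scaling–invariant functions [5]. For multimodal functions, Gissler [6] proves linear convergence, with high probability, to a nondegenerate local minimum near which the strategy is started. Jägersküpper and Storch [7] show that comma selection overcomes particular cliffs. Global convergence is known for related algorithms on finite spaces if the population exceeds a problem–dependent size [8][9], and for consensus–type methods that weight large samples by their function values [10].

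For simulated annealing much more is known. Hajek [11] showed that global convergence is decided by comparing the cooling schedule with the depth of the deepest non–global well; see [12] for diffusions. To our knowledge there is no such theorem for comma selection, which has neither an acceptance probability nor an evident Gibbs distribution.

This leads to the question studied here: can a comma strategy with a fixed number of offspring and only local mutations converge to the global optimum of a general smooth multimodal function?

For the class of functions in Definition 1 it can, already with two offspring. The step length has to be *inversely* proportional to the norm of the gradient. With step length $T/\|\nabla f\|$, the objective value is nearly a random walk whose increments do not depend on the landscape. Hence $\exp(\theta f/T)$ is nearly a martingale for one constant $\theta$, and an ascent of height $h$ has probability about $e^{-\theta h/T}$ in every well.

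Section II contains the definitions and two local estimates. Section III proves the convergence condition. Section IV shows that other step length rules fail, section V gives an example, and section VI discusses the limitations. The exponent $\theta$ is the Cramér–Lundberg exponent of random walk theory [13]. Exponential tilting and the observation of a process near its critical points go back to Cramér and to Freidlin and Wentzell [14]; for their use in annealing see [15][16].

## II. Basic Definitions and Results

DEFINITION 1

Let $\mathcal C$ be the class of differentiable functions $f:\mathbb R^n\to\mathbb R$ such that

(a) $\nabla f$ is Lipschitz continuous, with constant $L$;

(b) $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$ as $\|x\|\to\infty$;

(c) $f$ has finitely many critical points $z_1,\dots,z_K$.

Put $f^*=\min f$ and $f_i=f(z_i)$. Let $H(i,j)$ be the infimum, over continuous paths from $z_i$ to $z_j$, of the maximum of $f$ along the path. Define

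$$h_i=\min_{j:\,f_j=f^*}H(i,j),\qquad d^*=\max_i\,(h_i-f_i),\qquad \gamma=\min_{i:\,f_i>f^*}(f_i-f^*),$$

with $\min\emptyset=\infty$. The number $d^*$ is the *critical depth*. □

Critical points may be degenerate, and there may be several global minimizers.

Fix $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum 1 and $w_1>w_\lambda$. We study the following strategy. The choice $w_1=1$ is the $(1,\lambda)$–ES, and other choices give weighted recombination.

```
fix X_0; set t = 0
repeat
    choose a step length l_t > 0
    draw mutation vectors u_1, ..., u_λ
    sort them: f(X_t + l_t u_(1)) ≤ ... ≤ f(X_t + l_t u_(λ))
    X_{t+1} = X_t + l_t U,  where U = w_1 u_(1) + ... + w_λ u_(λ)
    increment t
```

Ties are broken by index. Let $\mathcal F_t$ be the history up to and including the choice of $l_t$, and let $D_t=f(X_t)-f^*$.

The mutation vectors of generation $t$ are independent of $\mathcal F_t$ and of each other. They have a common spherically symmetric law whose first coordinate has no atoms, and $\mathrm E\,e^{a_0\|u\|^2}<\infty$ for some $a_0>0$. This covers Gaussian mutations and, for $n\ge2$, the uniform distribution on the sphere used in [1]. We write $R=\max_i\|u_i\|$, or $R_t$ in generation $t$. Note that $\|U\|\le R$.

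DEFINITION 2

Let $\zeta_{(1)}<\dots<\zeta_{(\lambda)}$ be the ordered first coordinates of $\lambda$ mutation vectors. Put $\zeta=\sum_i w_i\zeta_{(i)}$ and $m(\xi)=\mathrm E\,e^{\xi\zeta}$. The *selection exponent* $\theta$ is the positive root of $m(\theta)=1$. □

By Chebyshev's sum inequality, $\zeta$ is a.s. smaller than the average of the $\zeta_{(i)}$, so $m'(0)=\mathrm E\zeta<0$. Moreover $P\{\zeta>0\}>0$, and $m$ is finite and strictly convex. Hence $\theta$ exists and is unique, $m<1$ on $(0,\theta)$, and $m'(\theta)>0$.

DEFINITION 3

A *cooling schedule* is a nonincreasing sequence of positive numbers with $T_t\to0$ and $T_{2t}/T_t\to1$. The step lengths are *thermal* if, for a constant $C_0$,

$$l_t=\frac{T_t}{G_t},\qquad G_t\ge \frac{T_t^{1/4}}{C_0},\qquad \big|\,G_t-\|\nabla f(X_t)\|\,\big|\le C_0T_t^{1/4}. \tag{1}$$

□

An example is $T_t=c/\ln(t+2)$ with $G_t=\max\{\|\nabla f(X_t)\|,T_t^{1/4}\}$. A derivative–free choice of $G_t$ is given in section V. Every cooling schedule satisfies $1/T_t=t^{o(1)}$.

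The next two lemmas hold for every $f\in\mathcal C$ and do not assume (1).

LEMMA 1

Consider one generation with parent $x$, step length $l$ and new parent $x'=x+lU$. Fix $\xi\ge0$ and $A>0$. For $T>0$ put $Y=\exp(\xi(f(x')-f(x))/T)$.

(a) There is a constant $C$ such that

$$\mathrm E\max_{y\in[x,x']}e^{\xi(f(y)-f(x))/T}\le C$$

whenever $l\|\nabla f(x)\|\le AT$ and $l^2/T$ is sufficiently small.

(b) If $l\|\nabla f(x)\|/T\to1$ and $l^2/T\to0$ then, uniformly in $x$,

$$\mathrm E[Y]\to m(\xi),\qquad \mathrm E[UY]-m'(\xi)\frac{\nabla f(x)}{\|\nabla f(x)\|}\to0,\qquad \mathrm E[\|U\|^2Y]=O(1).$$

PROOF: For every vector $v$,

$$|f(x+lv)-f(x)-l\langle\nabla f(x),v\rangle|\le Ll^2\|v\|^2/2. \tag{2}$$

For small $l^2/T$, all integrands are therefore bounded in norm by the integrable variable $(1+R^2)\exp(\xi AR+a_0R^2/2)$, with $A=2$ in case (b). This proves (a) and the last claim of (b).

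Take any sequence of triples $(x,l,T)$ as in (b), and rotate each so that the gradient points along the first axis. By (2), $(f(x+lv)-f(x))/T\to v_1$ locally uniformly in $v$. The first coordinates of the mutation vectors are a.s. distinct, so eventually they determine the ranking. Dominated convergence gives the limit $m(\xi)$ for $\mathrm E[Y]$ and $m'(\xi)$ for the first coordinate of $\mathrm E[UY]$. The other coordinates have limit zero by reflection symmetry. Since the sequence was arbitrary, the convergence is uniform. □

LEMMA 2

Let $T\to0$ and let all step lengths be $O(T^{3/4})$. The following bounds hold conditionally on the history, and uniformly in it.

(a) Suppose that the step length is at least $T/A$ whenever the parent lies in the ball with center $y$ and radius $\delta$. From any point of this ball, the parent comes within $O(T^{3/4})$ of $y$ in at most $C_1A\delta/T$ generations with probability at least $e^{-C_1A\delta/T}$. The constant $C_1$ depends only on $\lambda$ and the mutation law.

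(b) Let $\xi\in\{0,\theta\}$, and let $x(\cdot)$ be a solution on $[0,\omega]$, avoiding the critical points, of

$$\dot x=m'(\xi)\,\nabla f(x)/\|\nabla f(x)\|^2. \tag{3}$$

Suppose that $l_v\|\nabla f(X_v)\|/T\to1$ uniformly while $X_v$ is in a fixed neighborhood of this arc, and that $X_s$ is within $o(1)$ of $x(0)$. Then, with probability at least

$$\exp\Big(-\frac{\xi\,[f(x(\omega))-f(x(0))]+o(1)}{T}\Big),$$

$X_{s+k}$ is within $o(1)$ of $x(kT)$ for all $0\le k\le\omega/T$.

PROOF: (a) Choose $c_0>0$ such that the sphere of radius $c_0$ lies in the support of the mutation law. Let $e$ be the unit vector from the parent towards $y$. With a probability $p>0$ that does not depend on $e$, all $\lambda$ mutation vectors are within $c_0/2$ of $c_0e$. Then so is $U$, whatever the ranking. If the distance to $y$ is at least $c_0l$, such a generation reduces it by at least $c_0l/2\ge c_0T/(2A)$. Thus at most $2A\delta/(c_0T)$ consecutive generations of this kind bring the distance below $c_0l$.

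(b) Stop after $\lfloor\omega/T\rfloor$ generations, or on leaving a small neighborhood of the arc on which the vector field in (3) is Lipschitz. Define a measure $Q$ by giving the mutations of each generation $v$ before stopping the conditional density $Y_v/\mathrm E[Y_v|\mathcal F_v]$, with $Y_v$ as in Lemma 1.

Since $m(\xi)=1$, Lemma 1(b) shows that the normalizing factors are $1+o(1)$. It also shows that, under $Q$, a step has conditional mean $T$ times the vector field plus $o(T)$, and conditional second moment $O(T^2)$. The martingale part of the path has total variance $O(T)$. Doob's inequality and Gronwall's lemma imply that the path follows $x(kT)$ within $o(1)$ with $Q$–probability tending to one. On this event,

$$\frac{dP}{dQ}=\prod_v\frac{\mathrm E[Y_v|\mathcal F_v]}{Y_v}=(1+o(1))^{\omega/T}\exp\Big(-\frac{\xi\,[f(x(\omega))-f(x(0))+o(1)]}{T}\Big).$$

This gives the claim. □

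Equation (3) describes steepest descent for $\xi=0$ and steepest ascent for $\xi=\theta$. Along its solutions, $f$ changes at the constant rate $m'(\xi)$.

## III. Convergence Condition

In this section $f\in\mathcal C$, the step lengths are thermal, and without loss of generality $f^*=0$.

Fix $\epsilon\in(0,1/2)$. Choose $r\in(0,\epsilon]$ so small that the closed balls $B_i$ with centers $z_i$ and radius $r$ are disjoint and $|f-f_i|\le\epsilon$ on $B_i$. Let $B$ be their union, and let $B^*$ be the union of those with $f_i=0$.

We consider the generations in $[t/2,2t]$ for large $t$, and write

$$T=T_t,\qquad \beta=\theta/T,\qquad \beta'=(1-\epsilon)\beta.$$

In this window $T_v/T\to1$ uniformly. By (1), $l_v=O(T^{3/4})$ and $l_v\|\nabla f(X_v)\|=O(T)$. On each compact set, $l_v\ge T/A$ for some $A$. Outside $B$ the gradient is bounded away from zero, so there $l_v\|\nabla f(X_v)\|/T\to1$ uniformly.

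Constants $C$ may depend on $\epsilon$ and $r$, whereas the constants in $O(\epsilon)$ do not. No constant depends on $t$ or on the history. In particular, conditional estimates may also be applied at stopping times.

We begin with a supermartingale condition of the type used in [1]. It is applied to $e^{\beta'f}$ instead of $f$, and only outside $B$.

LEMMA 3

There is $q<1$ such that the following holds for large $t$. Let $t/2\le s\le t$, and let $\tau$ be the first time after $s$ with $X_\tau\in B$.

(a) For $s\le v\le 2t$,

$$\mathrm E[e^{\beta'f(X_v)};\,\tau\ge v\mid\mathcal F_s]\le Cq^{v-s}e^{\beta'f(X_s)}.$$

(b) For fixed $h$, the polygon through $X_s,\dots,X_\tau$ meets $\{f\ge h\}$ with conditional probability at most $Ce^{-\beta'(h-f(X_s))}$.

(c) For every stopping time $\rho$ with values in $[s,2t]$,

$$\mathrm E[\rho-s\mid\mathcal F_s]\le C\,\mathrm E[\#\{v\in[s,\rho):X_v\in B\}\mid\mathcal F_s]+C\beta f(X_s).$$

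(d) There is $a>0$ with $\sup_{v\ge0}\mathrm E\,e^{af(X_v)}<\infty$.

PROOF: Since $m((1-\epsilon)\theta)<1$, Lemma 1 gives

$$\mathrm E[e^{\beta'(f(X_{v+1})-f(X_v))}\mid\mathcal F_v]\le\begin{cases}q&\text{if }X_v\notin B,\\ C&\text{if }X_v\in B.\end{cases} \tag{4}$$

Iteration yields (a).

By Lemma 1(a), the segment $[X_v,X_{v+1}]$ meets $\{f\ge h\}$ with conditional probability at most $Ce^{-\beta'(h-f(X_v))}$. Sum this over $s\le v<\min\{\tau,2t\}$ and use (a). The event $\tau\ge2t$ has probability at most $Cq^te^{\beta'f(X_s)}$, and $q^t\le e^{-\beta'h}$ because $\beta=o(t)$. This proves (b).

By (4) and Jensen's inequality, the drift of $\beta'f(X_v)$ is at most $\ln q<0$ outside $B$ and at most $\ln C$ in $B$. Optional stopping and $f\ge0$ give (c).

For (d), use (4) with $v=t$ for all $t\ge t_0$, where $t_0$ is so large that $\beta'\ge1$. Let $a\le1$ and $p_t=a/\beta'\le 1$. Jensen's inequality bounds the conditional mean of $e^{a(f(X_{t+1})-f(X_t))}$ by $q^{p_t}\le1-(1-q)p_t$ outside $B$, and by $1+Cp_t$ in $B$. Since $f$ is bounded on $B$, the numbers $y_t=\mathrm E\,e^{af(X_t)}$ satisfy

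$$y_{t+1}\le(1-(1-q)p_t)\,y_t+C'p_t .$$

Hence $y_t\le\max\{y_{t_0},C'/(1-q)\}$. Finally, $y_0,\dots,y_{t_0}$ are finite for small $a$, because $f$ grows at most quadratically, the step lengths are bounded, and $\mathrm E\,e^{a_0R^2}<\infty$. □

For a nonempty proper subset $S$ of $\{1,\dots,K\}$, let $H(S)=\min\{H(i,j):i\in S,\ j\notin S\}$. Lemma 3(b) bounds the probability of crossing this barrier from above. The next lemma gives a matching lower bound.

LEMMA 4

For each such $S$ there are $i\in S$ and an integer $M=O(\beta)$ with the following property. If $t$ is large, $t/2\le s\le t$ and $X_s\in B_i$, then a ball $B_j$ with $j\notin S$ is visited within $M$ generations with conditional probability at least

$$\exp(-\beta[H(S)-f_i+O(\epsilon)]).$$

PROOF: Take a path with $f\le H(S)+\epsilon$ from a critical point with index in $S$ to one with index outside $S$. The steepest descent trajectory of every point converges to a critical point, since $f$ is coercive and the critical points are finite in number. Divide the points of the path into two classes, according to whether the index of this limit belongs to $S$.

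Both classes are nonempty and the path is connected. So it contains points $x',x''$ with $\|x'-x''\|\le r$ whose limits are $z_i$ with $i\in S$ and $z_j$ with $j\notin S$, respectively. Choose $y'$ on the trajectory of $x'$ within $r$ of $z_i$, and $y''$ on the trajectory of $x''$ within $r/2$ of $z_j$. Steer the process as follows:

1. from $B_i$ to $y'$, by Lemma 2(a) with $\delta=2r$;
2. up to $x'$, by Lemma 2(b) with $\xi=\theta$;
3. across to $x''$, by Lemma 2(a) with $\delta=2r$;
4. down to $y''$, by Lemma 2(b) with $\xi=0$.

Stage 2 is omitted if $x'$ is critical, and stage 4 if $x''$ is critical. All stages take place in a compact set that does not depend on $\epsilon$, so stages 1 and 3 have probability at least $e^{-O(\epsilon)\beta}$. The ascent in stage 2 is at most $H(S)+\epsilon-f_i$. The process ends in $B_j$ after $O(\beta)$ generations. □

The strategy is not assumed to be reversible, or even Markovian. Nevertheless its occupation times obey a Boltzmann–type inequality, because every set of balls is left as often as it is entered, up to one.

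LEMMA 5

Let $t$ be large, $t/2\le s\le t$ and $X_s\in B_k$. For a stopping time $\rho$ with values in $(s,t+1]$ put

$$N_i=\mathrm E[\#\{v\in[s,\rho):X_v\in B_i\}\mid\mathcal F_s].$$

Then, for all $i$ and $j$,

$$N_ie^{\beta f_i}\le e^{O(\epsilon)\beta}\max\{N_je^{\beta f_j},\,e^{\beta H(k,j)}\}. \tag{5}$$

PROOF: Write $y_i=N_ie^{\beta f_i}$. Fix $j$ and a nonempty set $S$ with $j\notin S$. List the visits to $B$ during $[s,\rho)$ in order. A *run* is a maximal block of consecutive entries of this list with indices in $S$. Let $J$ be the conditional mean number of runs.

Every run is preceded by a visit to some $B_i$ with $i\notin S$, except for the initial run if $k\in S$. The polygon from that visit to the run, extended by two radii, joins critical points on opposite sides of $S$. Hence the polygon itself meets $\{f\ge H(S)-2\epsilon\}$. Lemma 3(b) gives

$$J\le 1_{\{k\in S\}}+e^{-\beta[H(S)-O(\epsilon)]}\sum_{i\notin S}y_i. \tag{6}$$

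Now take $i\in S$ and $M$ from Lemma 4. Call $v\in[s,\rho)$ *successful* if $X_v\in B_i$ and a ball with index outside $S$ is visited during $(v,v+M]$. A run contains at most $M$ successful times, since it ends within $M$ generations of the first one. As $\{v<\rho\}\in\mathcal F_v$, Lemma 4 gives

$$MJ\ge y_i\,e^{-\beta[H(S)+O(\epsilon)]}. \tag{7}$$

If $k\in S$ then $H(S)\le H(k,j)$. Since $M=O(\beta)$, (6) and (7) imply

$$\min_{i\in S}y_i\le e^{O(\epsilon)\beta}\max\Big\{\max_{i\notin S}y_i,\ e^{\beta H(k,j)}\Big\}.$$

Start with $S=\{1,\dots,K\}\setminus\{j\}$ and repeatedly remove an index that attains the minimum. After $K-1$ applications we obtain (5). □

We can now prove the main result.

THEOREM 1

Let $f\in\mathcal C$, let $(T_t)$ be a cooling schedule, and let the step lengths be thermal. The following holds for every starting point.

(a) If $\liminf T_t\ln t>\theta d^*$, then $D_t\to0$ in probability and in mean. Moreover,

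$$\lim_{t\to\infty}T_t\ln P\{D_t\ge\eta\}=-\theta\eta\qquad\text{for }0<\eta<\gamma. \tag{8}$$

(b) If $\limsup T_t\ln t<\theta d^*$, then $P\{\liminf D_t>0\}>0$. In particular, $D_t$ does not converge to zero in probability.

PROOF: (a) Fix $\eta\in(0,\gamma)$ and take $\epsilon<\eta$ small. For $t/2\le s\le t$, let $\rho_s$ be the first time after $s$ with $X_{\rho_s}\in B^*$, truncated at $t+1$. Use Lemma 5 with $\rho=\rho_s$ and a global minimizer $z_j$ with $H(k,j)=h_k$. Since $N_j\le1$, there is a constant $c_1$, independent of $\epsilon$, such that

$$N_i\le e^{\beta(h_k-f_i+c_1\epsilon)}\qquad\text{if }X_s\in B_k. \tag{9}$$

*Step 1: $B^*$ is visited shortly before time $t$.* Apply (9) with $k=i$ at the first visit to $B_i$ in $[s,\rho_s)$. It gives $N_i\le e^{\beta(d^*+c_1\epsilon)}$ for any position of $X_s$. By Lemma 3(c),

$$\mathrm E[\rho_s-s\mid\mathcal F_s]\le Ce^{\beta(d^*+c_1\epsilon)}+C\beta f(X_s).$$

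Put $W=\lceil e^{\beta(d^*+(c_1+2)\epsilon)}\rceil$ and $\nu=\lceil\eta/\epsilon\rceil$. For small $\epsilon$, the hypothesis gives $\nu W\le t/2$ for large $t$.

If $f(X_s)\le\beta^2$ and $s+W\le t$, Markov's inequality shows that $(s,s+W]$ contains no visit to $B^*$ with conditional probability at most $e^{-\beta\epsilon}$. By Lemma 3(d), $P\{f(X_s)>\beta^2\}\le Ce^{-a\beta^2}$. Considering $\nu$ consecutive blocks, we obtain

$$P\{\text{no visit to }B^*\text{ in }(t-\nu W,t]\}\le e^{-\nu\beta\epsilon}+\nu Ce^{-a\beta^2}\le2e^{-\beta\eta}. \tag{10}$$

*Step 2: the last excursion.* Suppose that $D_t\ge\eta$ and that the last visit to $B^*$ up to time $t$ occurs at $s\in(t-\nu W,t]$. Then $s<t$ and $\rho_s=t+1$. Let $\tau$ be the first visit to $B$ after $s$.

By Lemma 3(a), the case $\tau\ge t$ has probability at most $Cq^{t-s}e^{-\beta'(\eta-\epsilon)}$. The sum over $s$ is at most $e^{-\beta(\eta-O(\epsilon))}$.

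Otherwise the event $E_s=\{X_s\in B^*,\ \tau<\rho_s\}$ occurs, which is possible only if $\gamma<\infty$. On $E_s$ we have $f(X_\tau)\ge\gamma-\epsilon$, so Lemma 3(a) gives

$$\mathrm E[\tau-s;E_s]\le C\sum_{v>s}(v-s)\,q^{v-s}e^{-\beta'(\gamma-2\epsilon)}.$$

For $X_s\in B^*$, (9) bounds the mean number of visits to $B\setminus B^*$ in $[s,\rho_s)$ by $Ke^{-\beta(\gamma-c_1\epsilon)}$. This also bounds $P(E_s)$. Lemma 3(c), applied at time $\tau$, now gives

$$\mathrm E[\rho_s-\tau;E_s]\le C\beta e^{-\beta(\gamma-c_1\epsilon)}.$$

Adding the two bounds and using Markov's inequality,

$$P(E_s\cap\{\rho_s=t+1\})\le\frac{e^{-\beta(\gamma-O(\epsilon))}}{t+1-s}.$$

Summation over $s$ contributes a factor of at most $1+\ln(\nu W)=O(\beta)$. Together with (10), this shows $P\{D_t\ge\eta\}\le e^{-\beta(\eta-O(\epsilon))}$ for large $t$.

As $\epsilon$ is arbitrary, the upper bound in (8) follows, and with it convergence in probability. Lemma 3(d) provides uniform integrability and hence convergence in mean.

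*Step 3: the lower bound in (8).* In each ball of $B^*$ choose a point $y$ other than the center, so that $0<f(y)\le\epsilon$. By Lemma 2(a), the process can move from anywhere in that ball to within $o(1)$ of $y$ in at most $c_2\epsilon/T$ generations, with probability at least $e^{-c_2\epsilon/T}$. Here $c_2$ does not depend on $\epsilon$.

Put $\omega=(\eta+\epsilon)/m'(\theta)+c_2\epsilon$. The ascending solution of (3) from $y$ exists on $[0,\omega]$, because its values lie in $(0,\eta+O(\epsilon)]$ and this interval contains no critical value.

At time $t-\lfloor\omega/T\rfloor$ the process is in $B^*$ with probability tending to one. Steer it to $y$ and then along this solution. By Lemma 2 this has probability at least $e^{-\beta(\eta+O(\epsilon))}$, and it forces $D_t\ge\eta+\epsilon-o(1)$. This completes the proof of (8).

(b) Choose $k$ with $h_k-f_k=d^*$. By hypothesis there are a non–critical value $h\in(f_k,h_k)$ and a number $c\in(0,h-f_k)$ such that $\beta\ge(\ln t)/c$ for large $t$.

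Let $V$ be the component of $\{f<h\}$ that contains $z_k$. It is bounded, open and path connected, and its closure contains no global minimizer. Thus

$$\inf_Vf>0\qquad\text{and}\qquad h':=\max\{H(i,k):z_i\in V\}<h.$$

Take $r$ so small that every ball meeting $V$ has its center in $V$.

Suppose that $X_{s_0}\in B_k\subset V$ at a large time $s_0$. Call a visit to $B$ *escaping* if the polygon from it to the next visit meets $\{f\ge h\}$. If the process ever leaves $V$, an escaping visit occurs before it does so.

Consider a window $[t/2,t]$ with $t\ge s_0$ a power of two. Condition on the first visit to $B$ in this window that occurs at or after $s_0$ and before the process leaves $V$, if there is one. Apply Lemma 5 from this visit, with $\rho=t+1$ and $z_k$ as the reference point $z_j$, and use $N_k\le t$. With Lemma 3(b), the mean number of escaping visits in the rest of the window is at most

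$$\sum_iN_i\,e^{-\beta(h-f_i-O(\epsilon))}\le e^{O(\epsilon)\beta}\big(t\,e^{-\beta(h-f_k)}+e^{-\beta(h-h')}\big).$$

For small $\epsilon$ this is at most $t^{-\delta}$ with some $\delta>0$. The sum over the windows is below $1/2$ if $s_0$ is large. So the process stays in $V$ forever with conditional probability at least $1/2$.

Finally, Lemma 3(d) shows that $X_t$ lies in a fixed large ball around $z_k$ with probability at least $1/2$, for every $t$. By Lemma 2(a), $B_k$ is therefore visited after any prescribed time with positive probability. □

## IV. Other Step Length Rules

If the step length is $T/b(\|\nabla f\|)$, then a slope of steepness $g$ is explored at the temperature $Tg/b(g)$. Unless this is independent of $g$, a non–global well can be colder than the global one.

THEOREM 2

Let $b:[0,\infty)\to[0,\infty)$ be continuous and positive on $(0,\infty)$, and let

$$l_t=T_t/\max\{b(\|\nabla f(X_t)\|),\,T_t^{1/4}\}.$$

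If $b(g)/g$ is not constant, then in every dimension there is an $f\in\mathcal C$ with exactly two local minimizers on which $D_t$ fails to converge to zero in probability, for every cooling schedule and every starting point.

PROOF: Choose $g_1,g_2>0$ and $\delta\in(0,1)$ such that $\kappa_i=b(g_i)/g_i$ satisfy $\kappa_1<(1-\delta)\kappa_2$. Put $r_1=1/g_1$, $r_2=(1-\delta)/g_2$ and $g=g_1+g_2$. Take points $z_1,z_2$ at distance $r_1+r_2$. For small $\epsilon$ let $\psi(p)=|p|$ if $|p|\ge\epsilon$, and $\psi(p)=(p^2+\epsilon^2)/(2\epsilon)$ otherwise. Define

$$\varphi_1(x)=g_1\psi(\|x-z_1\|),\qquad\varphi_2(x)=\delta+g_2\psi(\|x-z_2\|),$$

$$f=\frac{\varphi_1+\varphi_2}{2}-\frac g2\,\psi\Big(\frac{\varphi_1-\varphi_2}{g}\Big).$$

Then $f=\varphi_i$ for $\|x-z_i\|\le r_i-\epsilon$. The gradient of $f$ is Lipschitz and is a convex combination of $\nabla\varphi_1$ and $\nabla\varphi_2$. It stays away from zero at infinity. It vanishes only at $z_1$, at $z_2$, and at the maximum of $f$ on the segment between them. Hence $f\in\mathcal C$, and $z_1$ is the only global minimizer.

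On the shell $\epsilon\le\|x-z_i\|\le r_i-\epsilon$ we have $l_t\|\nabla f\|=T_t/\kappa_i$ for large $t$. Everywhere, $l_t\ge T_t/A$ for large $t$, with $A$ independent of $\epsilon$.

*Passage to $z_2$.* Suppose that $\|X_s-z_1\|\le\epsilon$ with $t/2\le s\le t$. Steer along the segment towards $z_2$. In the two shells use Lemma 2(b) with the temperatures $T_t/\kappa_i$. On the remaining pieces, of length $O(\epsilon)$, use Lemma 2(a). The process comes within $3\epsilon$ of $z_2$ in at most $M=O(1/T_t)$ generations with probability at least $\exp(-(\theta\kappa_1+O(\epsilon))/T_t)$.

*Escape from $z_2$.* Start within $3\epsilon$ of $z_2$, and say that the process escapes when its distance from $z_2$ exceeds $r_2-2\epsilon$. A step longer than $\epsilon$ has probability at most $C\exp(-a_0\epsilon^2T_v^{-3/2})$ in generation $v$.

Without such steps, an escape requires a time $v$ at which the distance lies in $(3\epsilon,4\epsilon]$, followed by a passage within the shell to the level $1-2g_2\epsilon$. For large $v$, the process

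$$\exp\big((1-\epsilon)\theta\kappa_2f(X_{v'})/T_v\big),\qquad v'\ge v,$$

stopped on leaving the shell, is a supermartingale. This follows from Lemma 1(b) and Jensen's inequality, since $T_{v'}\le T_v$. By the maximal inequality, the passage has probability at most $\exp(-(\theta(1-\delta)\kappa_2-O(\epsilon))/T_v)$.

Now fix $\epsilon$ small, independently of the schedule. We have found constants $A_1<A_2$ such that, at large times, passage to $z_2$ has probability at least $e^{-A_1/T_t}$, while escape during a time interval has probability at most the sum of $e^{-A_2/T_v}$ over that interval. Choose $c\in(A_1,A_2)$ and suppose that $X_t\to z_1$ in probability.

If $T_t\ln t\le c$ for all large $t$, then $\sum_v e^{-A_2/T_v}<\infty$. With positive probability the process passes to $z_2$ and never escapes, a contradiction.

Otherwise $W=\lfloor e^{c/T_t}/2\rfloor\le t/2$ for infinitely many $t$. For such $t$ and for $s=t-M,t-2M,\ldots\ge t-W$, consider the event that $\|X_s-z_1\|\le\epsilon$, the process passes to $z_2$ by time $s+M$, and it does not escape by time $t$. These events are disjoint. For large $t$ each has probability at least $\frac14e^{-A_1/T_t}$, since $c<A_2$. But $\lfloor W/M\rfloor e^{-A_1/T_t}\to\infty$, again a contradiction. □

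For $b(g)=\kappa g$ the step lengths are thermal for the schedule $T_t/\kappa$, and Theorem 1 applies. The case $b\equiv1$, a step length that is simply cooled in time, is covered by Theorem 2.

The next theorem explains why Theorem 1 uses more than rankings and does not assert almost sure convergence. The proof adapts the familiar hidden–well argument; see [17].

THEOREM 3

Consider a step length rule that depends on $f$ only through values and gradients at the parents and offspring generated so far. Let $f\in\mathcal C$ have a unique global minimizer $x^*$ and another local minimizer $z\ne X_0$. Suppose that $l_tR_t\to0$ a.s. on $f$, and that one of the following holds:

(a) $X_t\to x^*$ a.s. on $f$;

(b) the rule depends on $f$ only through the rankings within each generation, and $X_t\to x^*$ in probability on $f$.

Then there is $\tilde f\in\mathcal C$ on which the strategy does not converge in probability to the global optimum.

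PROOF: Since critical points are isolated, $z$ is the unique minimizer of $f$ on a closed ball of some radius $2\delta$ around $z$. The part $V_\eta$ of this ball where $f\le f(z)+\eta$ shrinks to $\{z\}$ as $\eta\to0$. Take $\eta$ so small that $V_\eta$ is within $\delta$ of $z$.

Let $\chi$ be smooth with $\chi'\ge1$, equal to the identity on $[f(z)+\eta,\infty)$, and with $\chi(f(z))<f^*$. Put $\tilde f=\chi\circ f$ on the ball and $\tilde f=f$ elsewhere. Then $\tilde f\in\mathcal C$, and $z$ is its only global minimizer.

Run the strategy on both functions with the same random numbers. In the run on $f$, a.s. no individual equals $z$, because the mutation law has no atoms.

In case (a), the individuals accumulate only at $x^*$. So with probability tending to one as $\eta\to0$, none of them lies in $V_\eta$.

In case (b), a ranking can change only in a generation that has one member in $V_\eta$ and another outside the ball. Such a generation has diameter at least $\delta$. There are a.s. only finitely many generations of that diameter, so with probability tending to one none of them meets $V_\eta$.

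In both cases the two runs coincide with probability at least $1/2$ for small $\eta$. The run on $\tilde f$ therefore cannot converge to $z$ in probability. □

## V. Example

Consider the $(1,2)$–ES. For standard Gaussian mutations, $\zeta$ is the minimum of two standard normal variables, and

$$m(\xi)=2e^{\xi^2/2}\,\Phi(-\xi/\sqrt2),$$

where $\Phi$ is the normal distribution function. Numerically, $1.75<\theta<1.76$. For the spherical mutations of [1] with $n=3$, $\zeta$ has the density $(1-v)/2$ on $[-1,1]$, so that

$$m(\xi)=\frac{\sinh\xi}{\xi^2}-\frac{e^{-\xi}}{\xi},\qquad\theta\approx2.73 .$$

As objective function take Rastrigin's function

$$f(x)=\sum_{i=1}^n\varphi(x_i),\qquad\varphi(p)=p^2+10\,(1-\cos2\pi p).$$

It belongs to $\mathcal C$ and has exponentially many local minima in $n$.

From any critical point, move the coordinates to zero one after another. A completed move does not increase $f$, and during a move $f$ rises by at most 20. Hence $d^*\le20$. Conversely, $\varphi$ has a local minimizer $p\in(1/2,3/2)$ with $\varphi(p)\le1$. Every path from $(p,0,\dots,0)$ to the origin crosses the hyperplane $x_1=1/2$, where $f\ge20.25$. Thus $19.25\le d^*\le20$ in every dimension.

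By Theorem 1, the Gaussian $(1,2)$–ES with thermal step lengths and $T_t=c/\ln(t+2)$ converges in mean to the global optimum if $c\ge36$, and fails to do so if $c\le33$. This holds in every dimension and from every starting point. In the first case, (8) gives

$$P\{D_t\ge\eta\}=t^{-\theta\eta/c+o(1)}\qquad\text{for }0<\eta<\gamma.$$

No derivatives are needed to run this strategy. At a measuring time $s$, estimate $\|\nabla f(X_s)\|$ by forward differences with increment $T_s^{1/4}/2$, and call the result $\hat G$. Use $G_t=\hat G+T_t^{1/4}$, and measure again as soon as

$$\|X_t-X_s\|+T_s^{1/4}/2>T_t^{1/4}.$$

For every $f\in\mathcal C$ this keeps $|\hat G-\|\nabla f(X_t)\||\le L\sqrt n\,T_t^{1/4}$, so (1) holds. Between two measurements in $[t/2,t]$ the parent travels at least $(1/2-o(1))T_t^{1/4}$, while its mean step is $O(T_t^{3/4})$. The expected number of extra evaluations per generation in this window is therefore $O(T_t^{1/2})$, which tends to zero.

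## VI. Discussion

Theorem 1 answers the question of [1] for the multimodal functions of class $\mathcal C$. The strategy has no archive, no acceptance rule and no restarts, and the number of offspring does not depend on the problem. The threshold is a product of two factors. The problem enters only through Hajek's depth $d^*$, and the mutation law, $\lambda$ and the weights enter only through $\theta$.

Local speed and global reliability call for opposite rules. On the sphere, the best step length is proportional to $\|\nabla f\|$ [1]. Within the family of Theorem 2, global convergence on all of $\mathcal C$ requires the reciprocal. By Theorem 3, no adaptation based on rankings alone can replace it as long as the steps vanish.

The results have limitations. They are asymptotic in $t$ and share the slowness of logarithmic cooling. In particular, a threshold independent of the dimension does not mean a running time independent of the dimension. Schedules for which $T_t\ln t$ tends to $\theta d^*$, or oscillates around it, are not decided. The proofs also use smoothness and the finiteness of the critical set. Nonsmooth functions, plateaus, and strategies that keep several distinct parents are not covered.
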